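# Consistent testing of forecasts and the distortion of Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weather forecaster is examined after a number $n$ of days that he is not told in advance. Chang and Lyuu show that a test which passes the truth at every $n$ can make each forecaster fail for infinitely many $n$, on weather chosen separately for each $n$. We ask whether a test can reject each forecaster at all large $n$ under a single distribution of nature. It can, provided that each day's forecast comes with one more number, the prior probability of an event named by the test. The forecaster is not committed to any theory and may have unlimited computing power. For every $\epsilon>0$ we give a polynomial-time test that passes the truth with probability at least $1-\epsilon$ at every duration and under every distribution. It rejects each randomized forecaster with probability tending to 1, under a distribution that depends on the forecaster. No test achieves this without the additional number, or with deterministic weather. The construction rests on the Odell–Schlumprecht distortion of Hilbert space. Conversely, every test with these properties yields a Lipschitz function on the sphere of $\ell_1$ that is not oscillation stable. The construction also gives a game of perfect information that has no value when payoffs are limits of winning probabilities.

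## 1 Introduction

A forecaster claims to know the law that governs the weather, and we would like to check the claim against data. A good test should rarely reject a forecaster who reports the true law. It should also reject every fixed forecasting strategy under some law, since a strategy that passes under all laws needs no knowledge.

These demands are hard to reconcile. Foster and Vohra [6] show that calibration can be achieved in ignorance. Sandroni [16] extends this to every test of known duration that passes the truth. Vovk and Shafer [20] prove such a result for betting tests. Olszewski and Sandroni [14] prove it for tests whose rejections are final and ignore predictions about later periods. Shmaya [19] proves it for all Borel tests of the infinite record of forecasts and outcomes, using Martin's determinacy theorem [11].

The known remedies change the problem in several ways. Dekel and Feinberg [4] and Olszewski and Sandroni [15] make the forecaster hand over a complete theory before any data arrive, and their tests consult what it says about the unbounded future. Sandroni and Shmaya [17] restrict the laws that nature may use. Fortnow and Vohra [5] and Hu and Shmaya [9] restrict the computing power of the forecaster.

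Chang and Lyuu [3] add another remedy, which is to keep the duration from the forecaster. They give two polynomial-time tests. The first rejects on one sequence at all long durations, but it is only guaranteed to catch lotteries over deterministic Turing machines. The second applies to every forecaster, but it catches him only at infinitely many durations, on weather that depends on the duration. In effect, nature must be told when the test will end. What one would like is the strength of both tests: validity at every duration, and power tending to 1 against every forecaster under a law that does not depend on the duration. We call such a test *consistent*.

Our main result is a consistent polynomial-time test. It allows all laws and all randomized forecasters. Its one additional demand is that the forecaster state, each day, the prior probability of an event from a fixed list. He answers as the data unfold and may make up his answers in the light of them. The verdict at duration $n$ uses only answers about the first $n$ days. As in [3], a rejection at one duration need not persist at the next. We give no rate for the convergence of the power.

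The main tool is the solution of the distortion problem by Odell and Schlumprecht [13]. It supplies nearly disjoint families of distributions over durations, none of which can be avoided by passing to averages. The same tool gives a game of perfect information, with finitely many moves at each position, in which whoever knows the opponent's strategy wins each late round with high probability. Thus Martin's theorem has no counterpart for limits of probabilities.

We also show that the unusual features of the result are necessary. Under deterministic weather, every valid test can be passed at infinitely many durations. The same holds under all laws if the test sees only next-day forecasts. Finally, the value functions of any consistent test exhibit the failure of oscillation stability discovered in [13].

Section 2 sets up the model, and Section 3 constructs the test. Section 4 treats games. Section 5 proves the three limitations, and Section 6 concludes.

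## 2 Definitions

Let $S\equiv\{1,\dots,K\}$, $K\ge2$, be the state space, and let $\Delta S$ be the set of distributions over $S$. A *process* $\mathcal P$ is a probability distribution on $S^\infty$. We identify a sequence $s\in S^\infty$ with the process concentrated on it.

A *schedule* is a sequence of events $A_1,A_2,\ldots\subseteq S^\infty$, each determined by finitely many outcomes. In period $t$ the forecaster announces a pair $(f_t,q_t)\in\Delta S\times[0,1]$, and then the outcome $s_t$ is revealed. A *forecaster* $F$ is any randomized rule for choosing the pair from the earlier outcomes and announcements. The outcomes are independent of his randomization. The announcements are *truthful* for $\mathcal P$ if
$$f_t=\mathcal P(s_t=\cdot\mid s_1,\dots,s_{t-1}),\qquad q_t=\mathcal P(A_t).$$
Note that $q_t$ is not conditioned on the past.

A *test* $T$ consists of a schedule and a deterministic rule that accepts or rejects each finite record of announcements and outcomes. The length of the record is the *duration*. The test is *prequential* if it ignores the numbers $q_t$; this is the model of [3]. A polynomial-time test has access to the binary digits of the announcements and runs in time polynomial in the duration.

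The test has *level* $\epsilon$ if, for every $\mathcal P$ and every $n$, the truthful record of length $n$ is rejected with $\mathcal P$-probability at most $\epsilon$. Write $\operatorname{acc}_n(F,\mathcal P)$ for the probability that $F$ is accepted at duration $n$ under $\mathcal P$. The test is *consistent* if for every $F$ there is a $\mathcal P$ with $\operatorname{acc}_n(F,\mathcal P)\to0$.

A *vector* is a finitely supported sequence of nonnegative reals indexed by $\mathbb N=\{1,2,\dots\}$. Products and quotients of vectors are coordinatewise, and $\langle x,y\rangle\equiv\sum_nx_ny_n$. We write $x<y$ if the support of $x$ ends before that of $y$ begins. A *prior* is a vector whose coordinates sum to 1. A *block sequence* is an infinite sequence of priors $\mu_1<\mu_2<\cdots$. Convex combinations are finite, and logarithms have base 2. For a prior $\mu$ and a vector $\nu$, put
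$$\operatorname{KL}(\mu\,\|\,\nu)\equiv\sum_{n:\,\mu_n>0}\mu_n\log(\mu_n/\nu_n).$$

## 3 Rejecting every forecaster at all long durations

Two earlier theorems frame the problem. The first concerns a known duration.

**Theorem 1.** ([16]) *Let $T$ be a prequential test of level $\epsilon$. For every $n$ and $\delta>0$ there is a forecaster $F$ with $\operatorname{acc}_n(F,\mathcal P)\ge1-\epsilon-\delta$ for all $\mathcal P$.*

The second shows that this forecaster must depend on $n$.

**Theorem 2.** ([3]) *Let $0<\epsilon<1$. There is a polynomial-time prequential test of level $\epsilon$ such that, for every forecaster $F$ and $\delta>0$, there are infinitely many $n$ for which some sequence $s$ has $\operatorname{acc}_n(F,s)\le1/2+\delta$.*

Our main theorem uses the numbers $q_t$ to obtain a single process, all long durations, and acceptance probability tending to 0.

**Theorem 3.** *Let $S$ be a finite state space and $0<\epsilon<1$. There is a polynomial-time test $T$ with the following properties:*

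1. *For every process and every duration, $T$ accepts the truthful announcements with probability at least $1-\epsilon$.*
2. *For every randomized forecaster $F$ there is a process $\mathcal P$ with $\lim_n\operatorname{acc}_n(F,\mathcal P)=0$.*

*At duration $n$, the test uses only those $q_t$ for which $A_t$ is determined by the first $n$ outcomes.*

The idea is as follows. Nature picks a class and then shows numbers $u_1,u_2,\dots$ permitted by that class. The forecaster's answers imply an upper quantile $b_i$ for each $u_i$. The test checks that $u_i\le b_i$ and that $\sum_ib_i^2$ is small. Different classes permit only nearly orthogonal sequences, so the true quantiles have a small sum of squares once a few likely classes are exempted. Yet each class is so rich that, against a fixed forecaster, nature can make every late $u_i$ unlikely to be covered within this budget.

We need three lemmas. The first is a version of the theorem of Odell and Schlumprecht [13], and we claim no novelty for its method. The norm is a variant of Schlumprecht's [18] in the style of [1]. The proof uses factorization by entropy [7, 10, 13] and rapidly increasing sequences [8, 18]. We give it in full because we need decidable families and a bound in relative entropy.

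**Lemma 4.** *There are sets of vectors $D_2,D_3,\dots$ with the following properties:*

1. *Each $D_j$ contains $0$ and is closed under decreasing coordinates. Its members have sum at most 1. Membership of a rational vector in $D_j$ is decidable, uniformly in $j$.*
2. *If $j<l$, $\nu\in D_j$ and $\nu'\in D_l$, then $\sum_n\sqrt{\nu_n\nu'_n}\le2^{-j/2}$.*
3. *For each $j$, every block sequence has a convex combination $\mu$ such that $\operatorname{KL}(\mu\,\|\,\nu)\le5$ for some $\nu\in D_j$.*

*Proof.* For $l\ge1$ put $m_l\equiv2^{l2^l-1}$, so that $(2m_l)^{2^{-l}}=2^l$. An *$l$-partition* is a partition of $\mathbb N$ into at most $m_l$ intervals. Write $Ex$ for the restriction of $x$ to an interval $E$.

Define $\|x\|$ by recursion on the size of the support. It is the supremum of $\max_nx_n$ and of the numbers
$$2^{-l}\sum_{E\in\mathcal E}\|Ex\|,\tag{1}$$
where $l\ge1$ and $\mathcal E$ is an $l$-partition in which no interval contains the whole support. By induction, $\|\cdot\|$ is monotone, homogeneous and subadditive, and $\|x\|\le\sum_nx_n$. Let $N_l(x)$ be the maximum of $\sum_{E\in\mathcal E}\|Ex\|$ over all $l$-partitions. Then
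$$\|x\|\le N_l(x)\le N_{l+1}(x)\le\sum_nx_n,\qquad N_l(x)\le2^l\|x\|.\tag{2}$$

Let $D_j$ consist of the vectors that are coordinatewise at most $xy$ for some $x,y$ satisfying
$$N_{j-1}(x)\le1,\qquad\langle y,z\rangle\le2^{-j}N_j(z)\ \text{ for all vectors }z.\tag{3}$$

For item 1, (2) and (3) give $\langle y,x\rangle\le\|x\|\le1$. To decide membership of a vector supported in $[1,n]$, we may restrict $x,y,z$ to $[1,n]$. Only $l$ with $2^l\le n$ then matter in (1). Membership is therefore expressed by a computable first-order sentence about the real field, and is decidable by Tarski's theorem.

For item 2, let $(x,y)$ and $(x',y')$ witness $\nu\in D_j$ and $\nu'\in D_l$. We have $\langle y,x'\rangle\le2^{-j}N_{l-1}(x')\le2^{-j}$ and $\langle y',x\rangle\le\|x\|\le1$. The Cauchy–Schwarz inequality gives the bound.

For item 3, fix a block sequence. We proceed in three steps.

*Step 1: factoring a prior.* For a prior $\mu$, let $H(\mu)$ be the maximum of $\sum_n\mu_n\log x_n$ over vectors $x$ with $\|x\|\le1$ and the same support as $\mu$. Let $x_\mu$ attain it, and put $y_\mu\equiv\mu/x_\mu$ on that support. If $z$ is supported there and $\|z\|\le1$, the derivative at $x_\mu$ in the direction $z-x_\mu$ is $\langle y_\mu,z\rangle-1$. It cannot be positive. Hence
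$$\langle y_\mu,z\rangle\le\|z\|\quad\text{for all }z.\tag{4}$$

*Step 2: finding a factor with small $N_l$.* We claim that, for every $l$, every tail of the block sequence has a convex combination $\mu$ for which some $x$ with the same support satisfies
$$N_l(x)\le1,\qquad\operatorname{KL}(\mu\,\|\,xy_\mu)\le2.\tag{5}$$

Put $M\equiv m_l$ and choose $p\ge1$ with $M^p\le m_p$. Place $M^p$ consecutive terms of the tail, in order, at the leaves of a complete $M$-ary tree of depth $p$. For a node $v$, let $\mu_v$ be the average of the leaves below it. For an internal node put
$$g(v)\equiv H(\mu_v)-\frac1M\sum_{c\text{ child of }v}H(\mu_c)+\log M.$$

For a leaf $w$, let $a_w$ be the norm of the restriction of $x_{\mu_{\rm root}}$ to the support of $\mu_w$. By (2), $\sum_wa_w\le2^p$. Concavity of the logarithm gives
$$H(\mu_{\rm root})\le M^{-p}\sum_w\bigl(H(\mu_w)+\log a_w\bigr)\le M^{-p}\sum_wH(\mu_w)+p-p\log M.$$
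Thus the averages of $g$ over the $p$ internal levels sum to at most $p$, and some node $v$ has $g(v)\le1$.

Take $\mu\equiv\mu_v$ and $x\equiv(2M)^{-1}\sum_cx_{\mu_c}$, summing over the children of $v$. An $l$-partition cuts the $M$ vectors $x_{\mu_c}$ into fewer than $2M$ nonzero pieces, each of norm at most 1. So $N_l(x)\le1$. Also $\operatorname{KL}(\mu\,\|\,xy_\mu)=g(v)+1\le2$, which proves (5).

*Step 3: adding factors with rapidly increasing parameters.* Put $m\equiv m_j$. Apply Step 2 repeatedly to obtain priors $\mu^1<\dots<\mu^m$ and vectors $x^1,\dots,x^m$ satisfying (5) with parameters $l_1<\dots<l_m$. Choose the parameters so that $2^{l_1}\ge m$ and $2^{l_i}$ is at least the sum of the coordinates of $x^1+\dots+x^{i-1}$. In particular $l_1\ge j$.

For a nonempty interval $I\subseteq[1,m]$, let $x^I\equiv\sum_{i\in I}x^i$. Put $\alpha\equiv2^{1-j}$. We show by induction on $r=|I|$ that
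$$\|x^I\|\le\psi(r)\equiv3\bigl(r^{1-\alpha}+2^{-j}r\bigr).\tag{6}$$
The case $r=1$ is clear, and all coordinates of $x^I$ are at most 1. It remains to bound (1) for $x^I$. There are three ranges of $l$.

Suppose $l>l_1$, and let $i_0$ be the last index with $l_{i_0}<l$. The terms with $i<i_0$ contribute at most $2^{l_{i_0}-l}\le1$. The term $i_0$ contributes at most $\|x^{i_0}\|\le1$. Each later term has $N_l(x^i)\le1$, so these contribute at most $2^{-l}m\le1$. The total is at most $3\le\psi(r)$.

Suppose $j\le l\le l_1$. Then $N_l(x^I)\le r$, so (1) is at most $2^{-j}r$.

Suppose $l<j$. The partition cuts fewer than $m_l$ of the $x^i$, and each of these contributes at most $1\le\psi(1)$ to $\sum_E\|Ex^I\|$. The indices of the uncut $x^i$ inside any one $E$ form a proper subinterval of $I$. By induction, the sum is at most $\sum_a\psi(r_a)$, with at most $2m_l$ terms and $\sum_ar_a=r$. Concavity and $(2m_l)^\alpha\le2^l$ give
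$$\sum_E\|Ex^I\|\le3\bigl(2^lr^{1-\alpha}+2^{-j}r\bigr).\tag{7}$$
Dividing by $2^l$ finishes the induction.

Now that (6) is known for all intervals, (7) holds for every $(j-1)$-partition. Since $m^\alpha\ge2^{2j-1}$, we get $N_{j-1}(x^{[1,m]})\le6m2^{-j}$. Together with (4), this shows that
$$x\equiv\frac{2^j}{6m}\sum_ix^i,\qquad y\equiv2^{-j}\sum_iy_{\mu^i}$$
satisfy (3). For $\mu\equiv m^{-1}\sum_i\mu^i$, (5) gives $\operatorname{KL}(\mu\,\|\,xy)\le2+\log6<5$. $\square$

Let $G_n$ be the set of multiples of $2^{-n}$ in $[0,1]$. Let $Z_j$ be the set of sequences $u\in\prod_nG_n$ such that $(u_1^2,\dots,u_n^2,0,0,\dots)\in D_j$ for every $n$. This set is compact. The next lemma will protect the truthful forecaster.

**Lemma 5.** *Let $M\ge1$, let $J>M$ be a random integer, and let $U\in Z_J$ be a random sequence. If $\Pr[J=j,\ U\ne0]\le\rho$ for every $j$, then*
$$\sum_n(\mathbb EU_n)^2\le\rho+2^{-M/2}.$$

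*Proof.* Take an independent copy $(J',U')$. The left side equals $\mathbb E\sum_nU_nU'_n$. The event that $J=J'$ and both sequences are nonzero has probability at most $\rho$, and on it the sum is at most 1. Elsewhere the sum is at most $2^{-M/2}$, by item 2 of Lemma 4. $\square$

The third lemma will expose the ignorant forecaster.

**Lemma 6.** *Fix $j\ge2$, $k\ge1$ and $n_0\ge0$. Let $Z$ be the set of $u\in Z_j$ that vanish on $[1,n_0]$. Suppose that each $u\in Z$ is assigned a random set $B(u)\subseteq\mathbb N$ that always satisfies*
$$\sum_{n\in B(u)}u_n^2\le2^{-k-2}.$$
*Suppose also that $a_n(u)\equiv\Pr[n\in B(u)]$ depends only on $u_1,\dots,u_n$. Then some distribution $Q$ on $Z$ has $\mathbb E_Qa_n\le6/k$ for all sufficiently large $n$.*

*Proof.* Assume not. For each $N$, the closed sets $\{Q:\mathbb E_Qa_n\le6/k\}$, $n\ge N$, have empty intersection. By compactness, so do finitely many of them. The minimax theorem for finite games then gives a prior $\mu$ supported in $[N,\infty)$ with
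$$\sum_n\mu_na_n(u)>6/k\quad\text{for all }u\in Z.\tag{8}$$
Hence there is a block sequence of priors satisfying (8), all supported beyond $\max(n_0,k+2)$. Their convex combinations also satisfy (8).

Let $\mu$ and $\nu\in D_j$ be given by item 3 of Lemma 4. We may assume that $\nu$ has the same support as $\mu$. Round $\sqrt{\nu_n}$ down to $u_n\in G_n$. Then $u\in Z$, and every realization $B$ of $B(u)$ satisfies
$$\sum_{n\in B}\nu_n\le2\sum_{n\in B}u_n^2+2\sum_{n>k+2}4^{-n}\le2^{-k}.$$
Put $\beta\equiv\sum_{n\in B}\mu_n$. The log-sum inequality gives
$$5\ge\operatorname{KL}(\mu\,\|\,\nu)\ge\beta\log(2^k\beta)+(1-\beta)\log(1-\beta)\ge k\beta-1.$$
So $\beta\le6/k$ always. Taking expectations contradicts (8). $\square$

*Proof of Theorem 3.* By decreasing $\epsilon$, we may assume it is a power of $1/2$. For $k\ge1$ put
$$\epsilon_k\equiv\epsilon2^{-k-1},\quad M_k\equiv8^{k+2}/\epsilon^2,\quad C_k\equiv\{M_k+1,\dots,(k+1)M_k\},\quad\gamma_k\equiv2^{-k}/M_k.$$

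*Scripts.* The test reads the weather as a sequence of *moves*, called its *script*. The $i$th move is of one of two kinds:

- It *opens* the next *round*. If this is round $k$, the move also names its *class* $j\in C_k$.
- It *shows* a number $u\in G_i$. The number belongs to the round opened most recently, if there is one.

The set $\Sigma_i$ of scripts of length $i$ is finite. Consider a script whose last move shows a number in a round of class $j$. Form the vector that has $u^2$ at each move showing a number $u$ in that round, and 0 elsewhere. Call the script *regular* if this vector lies in $D_j$.

*Stages and the schedule.* Fix a Turing machine that, on input $i$, lists $\Sigma_i$ and marks the regular scripts. Let $\ell_i\ge|\Sigma_i|$ be its running time. Divide time into consecutive *stages*, where stage $i$ has $2\ell_i$ periods.

The second half of stage $i$ encodes move $i$. The position of the first outcome 1 in this half is the index of the move in the list of available moves. If there is no such position, or it is too large, the first move on the list is taken.

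In the first $|\Sigma_i|$ periods of stage $i$, the scheduled events are "the script begins with $\sigma$", one for each $\sigma\in\Sigma_i$. All other scheduled events are $S^\infty$. The test rounds each of these answers down to a multiple of the largest power of 2 not exceeding $\gamma_i/|\Sigma_i|$. Call the result $p_i(\sigma)$, and extend $p_i$ additively to sets of scripts.

*The verdict.* For $k\le i$, let $L_{k,i}$ consist of the $M_k$ classes $j\in C_k$ with the largest values of
$$p_i(\text{move }i\text{ opens round }k\text{ with class }j),$$
breaking ties by index. Round $k$ is *exempt* if it is opened by some move $i$ with a class in $L_{k,i}$.

For $\sigma\in\Sigma_i$, put $U_{k,i}(\sigma)\equiv u$ if $\sigma$ is regular, its last move shows $u$ in round $k$, and that round is not exempt. Otherwise put $U_{k,i}(\sigma)\equiv0$. Define the announced quantile
$$b_{k,i}\equiv\min\{b\in G_i:p_i(U_{k,i}>b)\le\epsilon_k\}.$$

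Suppose that exactly $i$ stages are complete at duration $n$, and let $\sigma$ be the observed script. If $i=0$, the test accepts. Otherwise it accepts if and only if, for every $k\le i$,
$$U_{k,i}(\sigma)\le b_{k,i}\qquad\text{and}\qquad\sum_{h\le i}b_{k,h}^2\le2^{-k-2}.\tag{9}$$

The completed stages can be found by running the machine for at most $n$ steps in total. All tables and numbers used have size polynomial in $n$. So $T$ runs in polynomial time. The events it uses are determined by the completed stages.

*Item 1.* Let the announcements be truthful for $\mathcal P$. Then $p_i$, $L_{k,i}$ and $b_{k,i}$ are not random, and for every $\Sigma'\subseteq\Sigma_i$,
$$\mathcal P(\Sigma')-\gamma_i\le p_i(\Sigma')\le\mathcal P(\Sigma').$$
The first condition of (9) therefore fails for some $k$ with probability at most $\sum_k\epsilon_k+\gamma_i\le\epsilon$.

We show that the second condition never fails. Fix $k$. If $j\notin L_{k,i}$, then $M_k$ other classes have at least as much announced mass as $j$. Hence
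$$\mathcal P(\text{move }i\text{ opens round }k\text{ with class }j)\le\frac{\mathcal P(\text{move }i\text{ opens round }k)}{M_k}+\gamma_i.$$
Sum over those $i\ge k$ with $j\notin L_{k,i}$. It follows that round $k$ has class $j$ and is not exempt with probability at most $2/M_k$.

The sequence $(U_{k,i})_i$ lies in $Z_j$ when round $k$ has class $j$. It is zero when the round is exempt or is never opened. Lemma 5 gives
$$\sum_i(\mathbb EU_{k,i})^2\le2/M_k+2^{-M_k/2}\le3/M_k.$$
If $b_{k,i}>0$, its minimality gives $\mathcal P(U_{k,i}\ge b_{k,i})>\epsilon_k$. So $b_{k,i}\le\mathbb EU_{k,i}/\epsilon_k$ in all cases, and
$$\sum_ib_{k,i}^2\le\frac3{M_k\epsilon_k^2}=3\cdot2^{-k-4}<2^{-k-2}.$$

*Item 2.* Fix $F$. Write $a_i(\mathcal P)$ for its acceptance probability at the end of stage $i$. We first prove the following claim.

> For every process $\mathcal P$, stage $t$ and $\delta>0$, there is a process $\mathcal Q$ that agrees with $\mathcal P$ through stage $t$ and has $a_i(\mathcal Q)\le\delta$ for all sufficiently large $i$.

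There are finitely many outcome histories through stage $t$, so it suffices to continue each one separately. Let nature open rounds until the next round has an index $k\ge7/\delta$. Let $i_0$ be the next stage. From now on, fix the outcomes in the first half of each stage, and use a fixed encoding of each move.

The random list $L_{k,i_0}$ is determined before move $i_0$. It contains $M_k$ of the $kM_k$ classes, so some $j\in C_k$ belongs to it with probability at most $1/k$. Nature opens round $k$ with this class.

For $u\in Z_j$ vanishing on $[1,i_0]$, consider the continuation that shows $u_i$ at every stage $i>i_0$. All these scripts are regular. Let $B(u)$ be empty if the round is exempt. Otherwise let it be the set of stages $i>i_0$ at whose end $F$ is accepted. By (9), $\sum_{i\in B(u)}u_i^2\le2^{-k-2}$. Draw $u$ from the distribution given by Lemma 6. At all late stages, the acceptance probability is at most $1/k+6/k\le\delta$. This proves the claim.

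To reach the limit 0, we apply the claim repeatedly. Each application takes effect only after a delay, so we randomize the time at which it starts. We construct processes $\mathcal P_r$ and stages $n_1<n_2<\cdots$ with
$$a_i(\mathcal P_r)\le1/r\quad\text{for all }i\ge n_r.$$
Take $\mathcal P_1$ arbitrary and $n_1\equiv1$. Given $\mathcal P_r$, put $t_1\equiv n_r$. For $h=1,\dots,r$, the claim gives a process $\mathcal Q_h$ that agrees with $\mathcal P_r$ through stage $t_h$, and a stage $t_{h+1}>t_h$ such that $a_i(\mathcal Q_h)\le1/(r+1)$ for $i\ge t_{h+1}$. Let $\mathcal P_{r+1}$ be the average of $\mathcal Q_1,\dots,\mathcal Q_r$, and put $n_{r+1}\equiv t_{r+1}$.

For each $i\ge n_r$, at most one $h$ has $t_h<i<t_{h+1}$. Every other $h$ has $a_i(\mathcal Q_h)\le1/r$. Thus $a_i(\mathcal P_{r+1})\le2/r$ for all $i\ge n_r$.

Since $\mathcal P_{r+1}$ agrees with $\mathcal P_r$ through stage $n_r$, there is a process $\mathcal P$ that agrees with each $\mathcal P_r$ through stage $n_r$. For $n_r\le i\le n_{r+1}$ we have $a_i(\mathcal P)=a_i(\mathcal P_{r+1})\le2/r$. The verdict changes only at the ends of stages, so $\operatorname{acc}_n(F,\mathcal P)\to0$. $\square$

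The test makes no use of the forecasts $f_t$. It can be run together with any prequential test, at the cost of adding the levels.

Because the limit is exactly 0, one process can serve against many forecasters.

**Corollary 7.** *For the test of Theorem 3 and any countable set of forecasters, there is one process under which the acceptance probability of each of them, and of every lottery over them, tends to 0. This applies in particular to all randomized Turing-machine forecasters.*

*Proof.* Apply item 2 to a lottery that gives each member positive weight. The acceptance probability of each member then tends to 0. Dominated convergence handles all other lotteries. $\square$

## 4 Failure of determinacy for limits of probabilities

Martin [11] shows that a two-player zero-sum game with finite sets of moves, in which past moves are observed, has a value whenever the payoff is the expectation of a bounded Borel function of the play. This covers the expectation of a lower or upper limit of stage payoffs. If the limit is taken after the expectation, the conclusion fails, even when each player is judged by the limit more favorable to him.

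**Theorem 8.** *Let $0<\epsilon<1$. There is a game of perfect information, with finitely many moves at each position and a winner declared in each round, that has the following properties:*

1. *Against every randomized strategy of player II, player I has a randomized strategy that wins each round with probability at least $1-\epsilon$.*
2. *Against every randomized strategy of player I, player II has a randomized strategy that wins each sufficiently late round with probability at least $1-\epsilon$.*

*Proof.* Choose integers $k\ge6/\epsilon$ and $M\ge2^{k+3}/\epsilon^2$. Player I begins by naming $j\in\{M+1,\dots,2M\}$. In round $n$, player II picks $u_n\in G_n$ subject to $(u_1^2,\dots,u_n^2,0,\dots)\in D_j$. Player I then either concedes the round or wins it by paying $u_n^2$. His total payments may not exceed $2^{-k-2}$.

For item 1, player I chooses $j$ uniformly. His strategy in the earlier rounds and the strategy of II determine $w_n\equiv\mathbb Eu_n$, where the expectation includes the choice of $j$. He pays exactly when $u_n\le w_n/\epsilon$. Lemma 5, applied to the first $n$ rounds, gives
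$$\sum_{i\le n}w_i^2/\epsilon^2\le\frac2{M\epsilon^2}\le2^{-k-2}.$$
So the payment is always allowed. By Markov's inequality, he concedes round $n$ with probability at most $\epsilon$.

For item 2, condition on $j$. For $u\in Z_j$, let $B(u)$ be the set of rounds that I wins when II plays $u$. Player II draws $u$ from the distribution given by Lemma 6. There are finitely many $j$, so I wins each late round with probability at most $6/k\le\epsilon$. $\square$

Consider any payoff for player I that lies between the lower and upper limits of his winning probabilities, such as a Banach limit. For every such payoff, the upper value of this game is at least $1-\epsilon$ and the lower value is at most $\epsilon$.

## 5 Impossibility of simpler tests

In this section $T$ is an arbitrary test of level $\epsilon<1$. It need not be computable.

We begin by making the announcements finite. Fix $\eta>0$. Choose finite sets $\Gamma_t\subseteq\Delta S$ that approximate every forecast within total variation distance $\eta2^{-t}$. A *grid process* is one whose forecasts for each period $t$ lie in $\Gamma_t$. By coupling, every process is within total variation distance $\eta$ of a grid process.

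Each $A_t$ depends on finitely many outcomes. The truthful announcements of grid processes in period $t$ therefore form a finite set $\mathcal M_t$. From now on, forecasters announce only members of $\mathcal M_t$.

A *position* $\pi$ of length $t$ consists of $t$ outcomes and a distribution over the first $t$ announcements. Given a continuation of the outcomes and of the forecaster's strategy, let $r_n$ be the probability of rejection at duration $n$. For a prior $\mu$ supported beyond $t$, put
$$V(\pi;\mu)\equiv\min\max\sum_n\mu_nr_n.$$
The minimum is over randomized continuations of the strategy, and the maximum is over continuations of the outcomes. This function is 1-Lipschitz for the $\ell_1$ distance, both in $\mu$ and in the distribution that is part of $\pi$.

Against a known process, the forecaster can report a nearby grid process truthfully. The minimax theorem therefore gives, for the empty position $\pi_0$,
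$$V(\pi_0;\mu)\le\epsilon+\eta\quad\text{for every prior }\mu.\tag{10}$$
Thus even the test of Theorem 3 can be passed by a forecaster who knows the distribution of the duration.

Our first limitation is that the process in Theorem 3 cannot be replaced by a sequence.

**Theorem 9.** *Let $T$ have level $\epsilon$, and let $\delta>0$. There is a forecaster $F$ such that $\limsup_n\operatorname{acc}_n(F,s)\ge1-\epsilon-\delta$ for every sequence $s$.*

*Proof.* Take $\eta\equiv\delta/3$ and assume $c\equiv\epsilon+3\eta<1$. Fix a finite $\eta2^{-t}$-net, in total variation, of the distributions over $\mathcal M_t$.

Consider the following game without chance moves. In period $t$, player I names a member of the net for each possible sequence of earlier announcements. Player II then names $s_t$. The first $n$ periods of a play determine $r_n$. Player I wins if $r_n\le c$ infinitely often. This is a $G_\delta$ condition, so one player has a winning strategy by Wolfe's theorem [21]. A winning strategy of I is the desired forecaster.

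Suppose that II has a winning strategy. The plays consistent with it form a compact set. On this set, the indicators $e_n$ of the events $r_n\le c$ are continuous and tend to 0 pointwise. By dominated convergence they tend to 0 weakly in the space of continuous functions. Mazur's lemma gives a prior $\mu$ with $\sum_n\mu_ne_n<\eta$ on all these plays. Each of them then has
$$\sum_n\mu_nr_n>c-\eta=\epsilon+2\eta.$$
But an optimal forecaster in (10), rounded to the nets, keeps this sum at most $\epsilon+2\eta$ on every sequence. This is a contradiction. $\square$

The good durations in Theorem 9 depend on $s$, and Theorem 3 shows that a random process can scatter them. The next lemma gives a condition under which it cannot. Its weighting rule adapts that of Blackwell and Ferguson [2] and Mertens and Neyman [12].

For a block sequence $(\mu_k)$, let $t_k$ be the last point in the support of $\mu_k$, and put $t_0\equiv0$. Let $R_k$ be the $\mu_k$-average of the rejection probabilities $r_n$.

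**Lemma 10.** *Fix a block sequence. For $k\ge0$, let $\gamma_k\ge0$ and let $W_k$ be a nonnegative function on the positions of length $t_k$. Suppose that for every such position $\pi$ and every $\lambda\in(0,1)$, the forecaster can continue through period $t_{k+1}$ so that, for all outcomes, the resulting position $\pi'$ satisfies*
$$\lambda R_{k+1}+(1-\lambda)W_{k+1}(\pi')\le W_k(\pi)+\gamma_k.\tag{11}$$
*Then for every $c'>W_0(\pi_0)+\sum_k\gamma_k$ there is a forecaster $F$ with $\limsup_n\operatorname{acc}_n(F,\mathcal P)\ge1-c'$ for every process $\mathcal P$.*

*Proof.* Assume $c'<1$. Write $c'=c+\beta$ with $\beta>0$ and $c>W_0+\sum_k\gamma_k$. Put $\kappa\equiv1+1/\beta$, and choose $z_0>0$ with $\kappa/z_0\le c-W_0-\sum_k\gamma_k$. Define
$$z_{k+1}\equiv z_k+c'-R_{k+1}.$$
The forecaster can compute $z_k$ from the first $t_k$ outcomes. After period $t_k$ he uses (11) with $\lambda\equiv\kappa/z_k^2$.

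We show by induction that, on every sequence, $z_k>0$ and
$$c-W_k\ge\frac\kappa{z_k}+\sum_{l\ge k}\gamma_l.\tag{12}$$
This holds for $k=0$. If it holds for $k$, then $z_k\ge\kappa$, so $\lambda<1$. Put $d\equiv z_{k+1}-z_k$. Since $|d|\le1$, we have $z_{k+1}\ge1/\beta$, and
$$\frac\kappa{z_{k+1}}=\frac\kappa{z_k}-\lambda d+\frac{\lambda d^2}{z_{k+1}}\le\frac\kappa{z_k}-\lambda(c-R_{k+1}).$$
By (11) and (12),
$$(1-\lambda)(c-W_{k+1})\ge c-W_k-\gamma_k-\lambda(c-R_{k+1})\ge\frac\kappa{z_{k+1}}+\sum_{l>k}\gamma_l.$$
The right side is positive, so (12) follows for $k+1$.

Since $z_k>0$, every sequence satisfies $R_1+\dots+R_k\le c'k+z_0$. Taking expectations gives $\liminf_k\mathbb E_{\mathcal P}R_k\le c'$. Hence the lower limit of the rejection probabilities under $\mathcal P$ is at most $c'$. $\square$

The second limitation is that the numbers $q_t$ cannot be dropped.

**Theorem 11.** *Let $T$ be a prequential test of level $\epsilon<1$, and let $\delta>0$. There is a forecaster $F$ such that $\limsup_n\operatorname{acc}_n(F,\mathcal P)\ge1-\epsilon-\delta$ for every process $\mathcal P$. In particular, $T$ is not consistent.*

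*Proof.* Take $\eta\equiv\delta/3$. Let $g$ be a record of grid forecasts and outcomes, of length $t\le n$. Let $\Phi_n(g)$ be the largest probability of rejection at duration $n$ when the later forecasts are chosen adaptively from the grids and each outcome is drawn from its forecast. At the empty record, $\Phi_n\le\epsilon$. At records of length $n$, it is the indicator of rejection.

For $t<n$ and $f\in\Gamma_{t+1}$, the function $\Phi=\Phi_n$ satisfies
$$\sum_{s\in S}f(s)\Phi(g,f,s)\le\Phi(g).$$
This inequality is preserved by convex combinations. For any $[0,1]$-valued $\Phi$ satisfying it, the minimax theorem gives a random forecast $f\in\Gamma_{t+1}$ with
$$\mathbb E\,\Phi(g,f,s)\le\Phi(g)+\eta2^{-t-1}\quad\text{for every }s\in S.\tag{13}$$
This step is the method of Vovk and Shafer [20].

There are countably many records, so along some subsequence of durations $\Phi_n(g)$ converges for every $g$. Put $n_0\equiv0$. Thin the subsequence to $n_1<n_2<\cdots$ so that
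$$|\Phi_{n_{k+2}}(g)-\Phi_{n_{k+1}}(g)|\le\eta2^{-k-1}$$
for every $k\ge0$ and every $g$ of length $n_k$.

Let $\mu_k$ be the point mass at $n_k$, and let $W_k(\pi)$ be the expectation of $\Phi_{n_{k+1}}$ at $\pi$. Between periods $n_k$ and $n_{k+1}$, apply (13) to $\lambda\Phi_{n_{k+1}}+(1-\lambda)\Phi_{n_{k+2}}$. This yields (11) with
$$\gamma_k=\eta2^{-k-1}+\sum_{n_k<t\le n_{k+1}}\eta2^{-t}.$$
Since $W_0+\sum_k\gamma_k\le\epsilon+2\eta$, Lemma 10 applies with $c'=\epsilon+\delta$. $\square$

The last limitation explains the appearance of Lemma 4. Call a function on priors *stable* if, for every $\gamma>0$, every block sequence in its domain has a block sequence of convex combinations on whose convex hull the function varies by at most $\gamma$.

**Theorem 12.** *Let $T$ be a consistent test of level $\epsilon$, and let $0<\eta<(1-\epsilon)/3$. Then there is a position $\pi$ for which the Lipschitz function $V(\pi;\cdot)$ is not stable.*

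*Proof.* Assume that all these functions are stable, and put $\gamma_k\equiv\eta2^{-k-1}$. We construct block sequences $\mathcal B_0,\mathcal B_1,\dots$, and we let $\mu_{k+1}$ be the first term of $\mathcal B_k$.

Choose $\mathcal B_0$ so that $V(\pi_0;\cdot)$ varies by at most $\gamma_0$ on its convex hull. Given $\mathcal B_{k-1}$, delete its first term $\mu_k$. The positions of length $t_k$ have a finite $(\gamma_k/3)$-net. Apply stability, with tolerance $\gamma_k/3$, once for each member of the net. We obtain a block sequence $\mathcal B_k$ of convex combinations of the remaining terms. On its convex hull, $V(\pi;\cdot)$ varies by at most $\gamma_k$ for every $\pi$ of length $t_k$.

Put $W_k(\pi)\equiv V(\pi;\mu_{k+1})$. Both $\mu_{k+1}$ and $\mu_{k+2}$ lie in the convex hull of $\mathcal B_k$. Hence
$$V\bigl(\pi;\lambda\mu_{k+1}+(1-\lambda)\mu_{k+2}\bigr)\le W_k(\pi)+\gamma_k.$$
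Consider a continuation that is optimal for this prior. From any position $\pi'$ that it reaches at time $t_{k+1}$, some further outcomes make $R_{k+2}\ge W_{k+1}(\pi')$. So the part of this continuation up to period $t_{k+1}$ satisfies (11).

By (10) and Lemma 10, some forecaster has $\limsup_n\operatorname{acc}_n(F,\mathcal P)\ge1-\epsilon-3\eta>0$ for every $\mathcal P$. This contradicts consistency. $\square$

If the block sequence $(\mu_k)$ witnesses the instability, then $a\mapsto V(\pi;\sum_k|a_k|\mu_k)$ extends to a Lipschitz function on the unit sphere of $\ell_1$ whose oscillation is bounded below on every infinite-dimensional block subspace. Such a function is not oscillation stable. Its existence is the $\ell_1$ form of the theorem of [13], which the Mazur map carries over to Hilbert space. In this sense, every construction of a consistent test in our model contains a solution of the distortion problem.

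## 6 Conclusion

When the duration is withheld, a polynomial-time test can be valid at every duration and still reject each forecaster with probability tending to 1 under some process. It needs no advance commitment to a theory, no restriction on nature and no bound on the forecaster's computing power. It does need one prior probability per day, and the process that exposes the forecaster must in general be random.

The test is far from practical. Its stages grow very quickly, and the exposing process is obtained by compactness. Theorem 12 shows that the use of distortion cannot be avoided. We do not know how efficiently the exposing process can be sampled when the forecaster is efficient.
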